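# On linear predictability from an interrupted past with single point spectrum degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous time processes whose Fourier transforms are bounded by a multiple of $e^{-Q(|\omega|)}$, with $Q$ non-increasing, and ask which parts of their past suffice for prediction. The observed lags form a union of intervals, the first of which starts at zero. An interruption starting at lag $s$ is assumed to last at least $\exp(-C(1+s)^\gamma)$, for some $\gamma<1/2$. For every such set and every such $Q$, we give a necessary and sufficient condition for linear predictability in terms of the Martin function of the set. For the entire past, it reduces to the Kolmogorov–Krein condition. For the rate $\exp(-c/|\omega|^q)$ with $q\ge1$, the smallest upper logarithmic density of a set of this kind that allows prediction is exactly $2/(q+1)$. The predicting kernels are time invariant, compactly supported, and common to the whole class. They are found from finite linear systems.

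## 1 Introduction

This paper concerns pathwise prediction of a continuous time process whose spectrum degenerates at one frequency, when only a part of its history can be used. The following results form the background.

- A stationary process with spectral density $\phi$ is determined by its entire past if and only if $\int(1+\omega^2)^{-1}\log\phi(\omega)\,d\omega=-\infty$. This is the Kolmogorov–Krein Theorem; see [8].
- Dokuchaev [6] introduced the classes $\mathcal X(q,c)$ of square integrable processes with Fourier transforms bounded by a multiple of $\exp(-c/|\omega|^q)$. Extending his result [5] on spectrum gaps, he proved for $q>1$ that anti-causal convolutions can be approximated by causal ones, in $L_2$ and in $L_\infty$. His predictors use the entire past, and the case $q=1$ was left open. In [7], he extended the method to some unbounded signals.
- For spectral densities with deep zeros, Borichev, Kononova and Sodin [3] estimated the error of prediction from a long unbroken block of a sequence. See also Gubkin [10] for measures on the line.
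- In discrete time, Olevskii and Ulanovskii [12] gave sufficient conditions under which a sparse set of past observations can be discarded.
- By Beurling's gap theorem, a non-zero finite measure whose Fourier transform vanishes on an interval cannot vanish on disjoint intervals $(a_n,b_n)\subset(1,\infty)$ with $\sum(b_n/a_n-1)^2=\infty$; see [11]. Benedicks [1, 2] related the supports of functions with a spectrum gap to positive harmonic functions in slit domains. Borichev and Sodin [4] used such harmonic functions in weighted polynomial approximation.

We replace the sufficient condition in the main theorem of [6] by a criterion that involves both the rate of degeneracy and the set of observed lags (Theorem 1). It covers every monotone rate, with no smoothness or convexity assumption. The lags may be any union of intervals starting at zero whose interruptions are not extremely short. Some restriction on the interruptions is unavoidable (Proposition 1).

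For the entire past, the criterion recovers the predictability theorem of [6] and includes $q=1$. This special case can also be deduced from the Kolmogorov–Krein Theorem by duality. The criterion for general sets of lags is, to our knowledge, new. It shows that the classes of [6] can be predicted from much less than the entire past, and it identifies the least logarithmic density needed (Theorem 3).

Section 2 gives the definitions, and Section 3 states the results. Section 4 considers noise. The proofs are in Section 5, and Section 6 contains comments and open questions.

## 2 Definitions and background

We write $X(i\omega)=(\mathcal Fx)(i\omega)=\int e^{-i\omega t}x(t)\,dt$. The norm of $L_p(\mathbf R)$ is $\|\cdot\|_p$, and $W_2^1$ is the Sobolev space with the norm $(\|x\|_2^2+\|x'\|_2^2)^{1/2}$. Processes and kernels are real valued. Complex processes can be treated through their real and imaginary parts.

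A *rate* is a non-increasing function $Q:(0,\infty)\to[0,+\infty]$. Let $\mathcal X_Q$ be the class of $x\in L_2(\mathbf R)$ such that
$$|X(i\omega)|\le Ce^{-Q(|\omega|)}\quad\text{a.e.}$$
for some $C\ge0$, and let $\|x\|_Q$ be the least such $C$. The rate $Q(\omega)=c\omega^{-q}$ gives $\mathcal X(q,c)$. A rate that is infinite near zero describes a spectrum gap.

**Definition 1.** An *admissible set of lags* is a finite or countable union
$$\mathcal T=\bigcup_{n\ge0}(a_n,b_n),\qquad 0=a_0<b_0<a_1<b_1<\cdots,$$
such that, for some $C>0$ and $\gamma\in(0,1/2)$,
$$a_{n+1}-b_n\ge\exp\big(-C(1+b_n)^\gamma\big)\quad\text{for all }n. \tag{1}$$
In a finite union, the last interval may be unbounded. We call the intervals $(a_n,b_n)$ *windows* and the intervals $[b_n,a_{n+1}]$ *interruptions*.

Nothing is assumed about the lengths of the windows.

As in [6], let $\mathcal K$ be the class of finite linear combinations of the functions $t^ke^{at}\mathbb I_{\{t\le0\}}$, where $a>0$ and $k=0,1,\dots$. Let $\widehat{\mathcal K}(\mathcal T)$ be the class of $\widehat\kappa\in L_2(\mathbf R)$ that vanish a.e. outside $\mathcal T$ and have bounded Fourier transforms. Thus the target and its prediction are
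$$(\kappa*x)(t)=\int_t^\infty\kappa(t-s)x(s)\,ds,\qquad(\widehat\kappa*x)(t)=\int_{\mathcal T}\widehat\kappa(s)x(t-s)\,ds.$$

**Definition 2.** Let $p\in[2,\infty]$. The class $\mathcal X_Q$ is said to be:

(i) *determined by* $\mathcal T$, if any two of its members that agree a.e. on $-\mathcal T$ agree a.e. on $\mathbf R$;

(ii) *weakly $L_p$-predictable from* $\mathcal T$, if for each $\kappa\in\mathcal K$ there are $\widehat\kappa_j\in\widehat{\mathcal K}(\mathcal T)$ such that $\|\kappa*x-\widehat\kappa_j*x\|_p\to0$ for all $x\in\mathcal X_Q$;

(iii) *uniformly weakly $L_p$-predictable from* $\mathcal T$, if this convergence can be made uniform over $\|x\|_Q\le1$;

(iv) *strongly predictable from* $\mathcal T$, if for each $T>0$ there are $\widehat\kappa_j\in\widehat{\mathcal K}(\mathcal T)$ such that $\|x(\cdot+T)-\widehat\kappa_j*x\|_2\to0$ for all $x\in\mathcal X_Q$.

For $\mathcal T=(0,\infty)$, notions (i)–(iii) are those of [6].

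We use the following classical fact; see [1] and [4]. Let $E\ne\mathbf R$ be an unbounded closed subset of $\mathbf R$, all of whose points are regular for the Dirichlet problem in $\Omega=\mathbf C\setminus E$. Then there is exactly one continuous function $M$ on $\mathbf C$ that is positive and harmonic in $\Omega$, vanishes on $E$, and satisfies $M(\bar\zeta)=M(\zeta)$ and $M(i)=1$. It is called the symmetric Martin function.

We apply this to $E=\mathbf R\setminus\mathcal T$. This set contains $(-\infty,0]$. It is regular because each of its points lies in a non-degenerate segment contained in $E$. Put
$$m(r)=M(ir),\qquad r>0.$$
For $\mathcal T=(0,\infty)$, we have $M(\zeta)=\sqrt2\,\mathrm{Re}\sqrt\zeta$ and $m(r)=\sqrt r$. In general, the growth of $m$ lies between $\sqrt r$ and $r$ (Lemma 1).

## 3 The main result

**Theorem 1.** *Let $Q$ be a rate, let $\mathcal T$ be admissible, and let $p\in[2,\infty]$. Each of the four properties in Definition 2 is equivalent to the condition*
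$$\int_1^\infty Q\Big(\frac{N\,m(r)}{r}\Big)\frac{dr}{r\,m(r)}=+\infty\qquad\text{for every }N>0. \tag{2}$$
*If (2) fails, then some continuous $x\in\mathcal X_Q$ vanishes on $-\mathcal T$ but not identically on $(0,\infty)$. In that case nonlinear prediction is impossible as well.*

When these properties hold, we simply say that $\mathcal X_Q$ is *predictable from* $\mathcal T$.

To describe the predictors, fix real functions $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathcal T)$ whose span is dense in $C_c^\infty(\mathcal T)$ in the norm of $W_2^1$. For real $f,g\in W_2^1$, put
$$[f,g]=\frac1{2\pi}\int_{\mathbf R}\mathcal Ff(i\omega)\,\overline{\mathcal Fg(i\omega)}\,(1+\omega^2)e^{-2Q(|\omega|)}d\omega .$$
Let $\Pi_jf=\sum_{l\le j}z_l\psi_l$, where $(z_l)$ is any real solution of the normal equations
$$\sum_{l\le j}[\psi_l,\psi_k]z_l=[f,\psi_k],\qquad k=1,\dots,j.$$

**Theorem 2.** *Let $\mathcal T$ be admissible, and let $\kappa\in\mathcal K$.*

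(i) *Let $Q$ be a rate satisfying (2). Choose $b\in(0,b_0)$ and set*
$$\kappa_0(t)=\kappa(0-)(1-t/b)\,\mathbb I_{\{0<t<b\}},\qquad\widehat\kappa_j=\Pi_j(\kappa+\kappa_0)-\kappa_0 .$$
*The kernels $\widehat\kappa_j\in\widehat{\mathcal K}(\mathcal T)$ are bounded and compactly supported. There are numbers $\varepsilon_j\to0$ such that*
$$\|\kappa*x-\widehat\kappa_j*x\|_p\le\varepsilon_j\|x\|_Q\qquad\text{for all }x\in\mathcal X_Q,\ p\in[2,\infty].$$

(ii) *There is a single sequence $\widehat\kappa_j\in\widehat{\mathcal K}(\mathcal T)$ such that $\|\kappa*x-\widehat\kappa_j*x\|_p\to0$ for all $p\in[2,\infty]$ and all $x$ in the union of those classes $\mathcal X(q,c)$ that are predictable from $\mathcal T$.*

For the classes $\mathcal X(q,c)$, the criterion gives a threshold stated in terms of the windows alone. Let
$$\Lambda(r)=\int_{\mathcal T\cap[1,r]}\frac{dt}t,\qquad D(\mathcal T)=\limsup_{r\to\infty}\frac{\Lambda(r)}{\log r}.$$
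The number $D(\mathcal T)$ is the upper logarithmic density of $\mathcal T$. Let $n(r)$ be the number of windows that meet $(0,r)$.

**Theorem 3.** *Let $q,c>0$, and let $\mathcal T$ be admissible.*

(i) *The class $\mathcal X(q,c)$ is predictable from $\mathcal T$ if and only if*
$$\int_1^\infty\frac{r^{q-1}}{m(r)^{q+1}}\,dr=+\infty. \tag{3}$$

(ii) *If $D(\mathcal T)<2/(q+1)$, then it is not predictable from $\mathcal T$.*

(iii) *If $D(\mathcal T)>2/(q+1)$ and $n(r)=o(\log r)$, then it is predictable from $\mathcal T$.*

(iv) *For $q\ge1$, the minimum of $D(\mathcal T)$ over the admissible sets from which $\mathcal X(q,c)$ is predictable is attained and equals $2/(q+1)$.*

**Example 1.**

(i) For $\mathcal T=(0,\infty)$, condition (2) means that $\int_0^1Q(\omega)d\omega=\infty$. In particular, $\mathcal X(q,c)$ is predictable from the entire past if and only if $q\ge1$.

(ii) Let $0<D<1$, $R_n=e^{n!}$, and
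$$\mathcal T=(0,1)\cup\bigcup_{n>1/(1-D)}\big(R_n^{1-D},R_n\big).$$
This set has upper logarithmic density $D$ and lower logarithmic density zero. The class $\mathcal X(q,c)$ is predictable from it if and only if $D\ge2/(q+1)$.

(iii) Let $1<\mu<\lambda$ and $\mathcal T=(0,\mu)\cup\bigcup_{n\ge1}(\lambda^n,\mu\lambda^n)$. There is $q_*=q_*(\lambda,\mu)\in(1,\infty)$ such that $\mathcal X(q,c)$ is predictable from $\mathcal T$ if and only if $q\ge q_*$. For fixed $\lambda$, the ordinary upper density of this set tends to zero as $\mu\to1$.

The next statement shows that (1) cannot be omitted from Theorem 1.

**Proposition 1.** *Let $\mathcal T=(0,\infty)\setminus\bigcup_{k\ge1}[k,k+\frac12e^{-\epsilon k}]$, where $\epsilon>0$ is small enough. For $1\le q<3$ and $c>0$, the class $\mathcal X(q,c)$ is determined by $\mathcal T$, although the integral in (3) converges.*

## 4 On robustness with respect to noise

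Let $\mathcal T$ be admissible and let (2) hold. Suppose that we observe $x=x_0+\eta$, where $x_0\in\mathcal X_Q$ and $\|\eta\|_p\le\nu$ for some $p\in[2,\infty]$. The spectrum of $\eta$ is unrestricted. The kernels of Theorem 2(i) are integrable, so Young's inequality gives
$$\|\kappa*x_0-\widehat\kappa_j*x\|_p\le\varepsilon_j\|x_0\|_Q+\nu\|\widehat\kappa_j\|_1 .$$
As $\nu\to0$, let $j=j(\nu)$ tend to infinity so slowly that $\nu\|\widehat\kappa_j\|_1\to0$. Then the total error tends to zero uniformly over $\|x_0\|_Q\le1$.

If (2) fails, the last statement of Theorem 1 rules out arbitrarily accurate prediction even without noise. Thus (2) is also the exact condition for consistent prediction under vanishing noise.

## 5 Proofs

We write $\zeta=s+i\tau$ and $\langle\zeta\rangle=2+|\zeta|$. The letter $C$ denotes positive constants that do not depend on $\zeta$, $r$, $\omega$, or summation indices. Powers are principal branches. In particular, $\zeta^\gamma$ is analytic in $\Omega$ and positive on $\mathcal T$, and
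$$\mathrm{Re}\,\zeta^\gamma\ge\cos(\pi\gamma)|\zeta|^\gamma,\qquad\cos(\pi\gamma)>0. \tag{4}$$

We also use the elementary *slit estimate*. Suppose that a function is subharmonic and at most 1 in a disc of radius $l$ slit along a radius, and has non-positive upper limits on the open slit. Then at distance $d<l$ from the centre it is at most
$$\frac4\pi\arctan\sqrt{d/l}. \tag{5}$$
This follows by mapping the slit disc onto a half-disc with the square root.

### Estimates for the Martin function

**Lemma 1.**

(i) *The function $m(r)/r$ is non-increasing.*

(ii) *If $|\zeta|\le r$, then $|\tau|\,m(r)/(2r)\le M(\zeta)\le Cm(r)$.*

(iii) *If $-2r\le s\le-r$ and $|\tau|\le r$, then $M(\zeta)\le C|\tau|\,m(r)/r$.*

(iv) *If $r\ge1$, then $C^{-1}\sqrt r\le m(r)\le r$.*

(v) *If $M(\zeta)\ge1$, then $\operatorname{dist}(\zeta,E)\ge\exp(-C\langle\zeta\rangle^\gamma)$.*

*Only (v) requires (1).*

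*Proof.* In the upper half-plane, $M$ has the Poisson representation
$$M(\zeta)=\sigma\tau+\frac\tau\pi\int_{\mathbf R}\frac{M(t)\,dt}{|t-\zeta|^2},\qquad\sigma\ge0. \tag{6}$$
This gives (i). It also gives the lower bound in (ii), since $|t-\zeta|^2\le2(t^2+r^2)$ for $|\zeta|\le r$.

The area integral of $|\tau|/|t-\zeta|^2$ over $|\zeta|<2r$ is at most $Cr^3/(t^2+r^2)$. Hence the integral of $M$ over this disc is at most $Cr^2m(r)$. The function $M$ is subharmonic in $\mathbf C$, so the mean value inequality gives the upper bound in (ii).

The odd extension of $M$ from the upper half-plane is harmonic in $\{s<0\}$. The interior gradient estimate, together with (i) and (ii), gives (iii).

The upper bound in (iv) follows from (i) and $m(1)=1$. For the lower bound, apply (5) in the disc $|\zeta|<2r$ slit along the negative axis. This gives $1=M(i)\le Cm(r)/\sqrt r$.

To prove (v), let $t\in E$ be a point nearest to $\zeta$, and put $d=|\zeta-t|$. Since $0\in E$, we have $|t|\le2|\zeta|$. By (1), the set $E$ contains a segment with endpoint $t$ and length $l$, where $\exp(-C\langle\zeta\rangle^\gamma)\le l\le1$. If $d\ge l$, we are done. Otherwise, note that $M\le C\langle\zeta\rangle$ in the disc of radius $l$ about $t$. Then (5) gives $1\le C\langle\zeta\rangle\sqrt{d/l}$, and (v) follows. $\square$

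By (i) and (ii), $C^{-1}m(r)\le m(\lambda r)\le\lambda m(r)$ for $\lambda\ge1$. We can therefore fix $C_1\ge2$ that serves as the constant in (iii) and satisfies
$$\frac{|\tau|\,m(r)}{C_1r}\le M(\zeta)\le C_1m(r)\qquad\text{for }|s|,|\tau|\le4r. \tag{7}$$

The next lemma is a version of a comparison used by Benedicks [1]. Its quadratic barrier is familiar from proofs of boundary Harnack inequalities. Put $S_r=\{|s|<3r,\ |\tau|<r\}$.

**Lemma 2.** *Let $g\le1$ be subharmonic in an open set $O\subset S_r$. Suppose that $\limsup g\le-\tau^2/r^2$ at every point $s+i\tau\in\partial O$ with $|s|<3r$. Then $g\le0$ in $O\cap\{|s|\le r\}$.*

*Proof.* Let $|s_0|\le r$. The harmonic function $((s-s_0)^2-\tau^2)/r^2$ is at least $-\tau^2/r^2$ everywhere, and at least 3 on the vertical sides of $S_r$. By the maximum principle, it majorizes $g$ in $O$. It is non-positive on the line $s=s_0$. $\square$

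### Uniqueness when the integral diverges

**Lemma 3.** *Assume (2). Let $f$ be a real tempered distribution that vanishes on $\mathcal T$. Suppose that its Fourier transform is a function satisfying*
$$|\mathcal Ff(i\omega)|\le(1+|\omega|)e^{-Q(|\omega|)}G(\omega)$$
*for some $G\in L_2(\mathbf R)$. Then $f=0$.*

*Proof.* Suppose that $f\ne0$. We first construct a superharmonic function from $f$. We then compare it with $M$ one scale at a time, in the manner of Wiener-type tests for minimal thinness.

*Step 1: a superharmonic function.* The distribution $f$ is a bounded functional on $W_2^1$. For non-real $\zeta$, let $F(\zeta)$ be its value on the function $t\mapsto(t-\zeta)^{-1}$. Then $F(\bar\zeta)=\overline{F(\zeta)}$, and
$$F(\zeta)=i\int_0^\infty\mathcal Ff(i\xi)e^{i\xi\zeta}d\xi,\qquad\tau>0. \tag{8}$$
Since $f$ is real and non-zero, $F\not\equiv0$.

Let $d=\min\{1,\operatorname{dist}(\zeta,E)\}$. If $|\tau|\ge d/2$, the test function has norm at most $Cd^{-3/2}$ in $W_2^1$. If $|\tau|<d/2$, multiply it by a smooth cutoff that vanishes for $|t-s|\le d/4$ and equals 1 for $|t-s|\ge d/2$. This does not change the value of $f$ on it, and the same norm bound then holds. Thus $F$ extends analytically to $\Omega$, and $|F|\le Cd^{-3/2}$. By Lemma 1(v),
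$$\log|F(\zeta)|\le C\langle\zeta\rangle^\gamma\qquad\text{on }\{M\ge1\}.$$

Monotonicity of $Q$ gives
$$Q(\xi)+\xi\tau\ge\min\{Q(\omega),\omega\tau\}\qquad\text{for all }\xi,\omega>0,\ \tau\ge0. \tag{9}$$
For $\tau\ge2$, use $e^{-\xi\tau}\le e^{-\xi\tau/2}e^{-\xi}$ in (8). By (9), we get $|F(\zeta)|\le C\exp(-\min\{Q(\omega),\omega\tau/2\})$ for every $\omega>0$.

Put
$$v=-\log|F|+\beta(1+\mathrm{Re}\,\zeta^\gamma).$$
This function is superharmonic in $\Omega$ and symmetric about $\mathbf R$. By (4), we can fix $\beta$ so large that
$$v\ge0\ \text{ on }\{M\ge1\},\qquad v(\zeta)\ge\min\{Q(\omega),\omega\tau/2\}\ \text{ for }\tau\ge2,\ \omega>0. \tag{10}$$

*Step 2: the gain at one scale.* Choose $\zeta_0$ with $M(\zeta_0)>3$ and $F(\zeta_0)\ne0$. Set
$$\alpha_*=v(\zeta_0),\qquad N=2(1+C_1\alpha_*),\qquad r_k=4^k,$$
$$\omega_k=\frac{Nm(r_k)}{r_k},\qquad\delta_k=\min\Big\{\frac12,\frac{Q(\omega_k)}{Nm(r_k)}\Big\},\qquad B_k=\{|s|,|\tau|\le r_k\}\cap\{M\ge1\}.$$
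Fix $k_0\ge1$ such that $\zeta_0\in B_{k_0}$ and $m(r_k)\ge C_1^3$ for all $k\ge k_0$.

For $k\ge k_0$ and $\alpha\ge0$, let $\mathsf P(k,\alpha)$ denote the statement
$$v\ge\alpha(M-2)\quad\text{on }B_k.$$
By (10), $\mathsf P(k,0)$ always holds. Evaluation at $\zeta_0$ shows that $\mathsf P(k,\alpha)$ forces $\alpha\le\alpha_*$.

Call $k\ge k_0$ *good* if $\delta_k\ge C_1/m(r_k)$. We claim that there is $c_2>0$, independent of $k$ and $\alpha$, such that
$$\mathsf P(k+1,\alpha)\ \Longrightarrow\ \mathsf P(k,\alpha+c_2\delta_k)\qquad\text{for good }k. \tag{11}$$

Assume $\mathsf P(k+1,\alpha)$, and write $r=r_k$, $\delta=\delta_k$, and $w=v-\alpha(M-2)$. The function $w$ is symmetric, superharmonic in $\Omega$, and non-negative on $B_{k+1}$. Since $k$ is good, (7) shows that $B_{k+1}$ contains the rectangle
$$\{|s|\le4r,\ \delta r\le\tau\le2r\}.$$
Also $\delta r\ge C_1r/m(r)\ge2$. Consider the segment $-2r\le s\le-r$ of its lower side. There, (10) with $\omega=\omega_k$ and Lemma 1(iii) give
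$$w\ge\tfrac12N\delta m(r)-\alpha_*C_1\delta m(r)=\delta m(r).$$

The harmonic measure of this segment in the rectangle, seen from any point $s+ir$ with $|s|\le3r$, is at least an absolute constant $c_1>0$. This follows by scaling, since $0\le\delta\le1/2$. By the minimum principle and symmetry,
$$w\ge c_1\delta m(r)\quad\text{on both horizontal sides of }S_r.$$

Now consider
$$g=\frac{M-2}{C_1m(r)}-\frac{2w}{c_1\delta m(r)},\qquad O=S_r\cap\{M>1\}.$$
The function $g$ is subharmonic in $\Omega\supset\overline O$, and $g\le1$ on $\overline O$. On the horizontal sides of $S_r$, we have $g\le-1$. At a point of $\overline{S_r}$ where $M=1$, (7) gives $|\tau|/r\le C_1/m(r)$. Since $m(r)\ge C_1^3$, at such a point
$$g\le-\frac1{C_1m(r)}\le-\frac{C_1^2}{m(r)^2}\le-\frac{\tau^2}{r^2}.$$
Lemma 2 and these boundary estimates show that $g\le0$ on $B_k$. This is (11), with $c_2=c_1/(2C_1)$.

*Step 3: summation.* For any $k$, $\mathsf P(k+1,\alpha)$ implies $\mathsf P(k,\alpha)$. Start from $\mathsf P(n,0)$ and descend to $k_0$, using (11) at each good index. Letting $n\to\infty$, we obtain
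$$c_2\sum_{k\text{ good}}\delta_k\le\alpha_*.$$
The remaining $\delta_k$ are summable by Lemma 1(iv). Hence $\sum\delta_k<\infty$. In particular, $\delta_k<1/2$ for all $k$ beyond some $k_1$, and
$$\sum_{k>k_1}\frac{Q(\omega_k)}{m(r_k)}<\infty.$$
The function $Q(Nm(r)/r)$ is non-decreasing in $r$, and $m(r)\ge m(r_k)/4$ on $[r_{k-1},r_k]$. So the integral in (2) converges for this $N$, a contradiction. $\square$

### An unobservable process when the integral converges

**Lemma 4.** *If (2) fails, then there is $x\in W_2^1$ such that $x,x'\in\mathcal X_Q$, $x=0$ on $-\mathcal T$, and $x\not\equiv0$ on $(0,\infty)$.*

*Proof.* Choose $N$ for which the integral converges. The function $\phi(r)=Q(Nm(r)/r)$ is non-decreasing, and therefore finite on $[1,\infty)$. By Lemma 1(i),
$$\sum_{k\ge1}\frac{\phi(2^{k+4})}{m(2^k)}<\infty. \tag{12}$$

Divide $E$ into non-overlapping closed segments $J$ as follows. Components of length at most 1 are kept whole, and the others are cut into pieces with lengths in $[1/2,1]$. By (1), $|J|\ge\exp(-C\langle t\rangle^\gamma)$ for $t\in J$. The set $Z$ of all endpoints is locally finite and contains 0. In this proof, put
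$$d(\zeta)=\min\{1,\operatorname{dist}(\zeta,Z)\}.$$

*Step 1: a harmonic majorant.* Let $k\ge1$ and $r=2^k$. Let $h_k$ be the harmonic measure in $\Omega$ of the union of those segments that do not meet $(-3r,3r)$. It tends to 0 at the points of $E\cap(-3r,3r)$, and to 1 at the points of $E\setminus[-4r,4r]$.

By (7), Lemma 2 applies to $h_k-2C_1M/m(r)$ in $S_r\cap\Omega$. Hence
$$h_k(\zeta)\le2C_1M(\zeta)/m(2^k)\qquad\text{for }|\zeta|<2^k. \tag{13}$$
The function $1-h_k$, extended by zero to $E$, is subharmonic in $|\zeta|>4r$ and vanishes there on the negative axis. Applying (5) in the variable $4r/\zeta$, we get
$$h_k(\zeta)\ge1-\tfrac4\pi\arctan2^{-1/2}>0\qquad\text{for }|\zeta|\ge2^{k+3}. \tag{14}$$

By (12) and (13), the series
$$h=\sum_{k\ge1}\phi(2^{k+4})h_k$$
converges uniformly on bounded subsets of $\Omega$. Its terms with $2^k>|\zeta|$ contribute at most $CM(\zeta)$. The other terms contribute at most $C|\zeta|$, because $\phi(2^{k+4})\le Cm(2^k)\le C2^k$. Thus $h\le C\langle\zeta\rangle$. By (14), $h(\zeta)\ge C^{-1}\phi(|\zeta|)$ for $|\zeta|\ge16$.

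Put $u=A(1+h+M)$, where $A$ is a large constant. Given $\zeta$, let $R=\max\{16,|\zeta|\}$ and $\xi=Nm(R)/R$. The lower bound for $h$ and Lemma 1(ii) give $u(\zeta)\ge2(Q(\xi)+\xi|\tau|)$. By (9),
$$2\min\{Q(\omega),\omega|\tau|\}\le u(\zeta)\le C\langle\zeta\rangle\qquad\text{for all }\omega>0,\ \zeta\in\Omega. \tag{15}$$
The function $u$ is symmetric and harmonic in $\Omega$. It has a constant boundary value on the interior of each segment $J$.

Let $\Phi$ be analytic in the upper half-plane with $\mathrm{Re}\,\Phi=u$. The open disc of radius $d(\zeta)$ about a point $\zeta$ of this half-plane meets $\mathbf R$, if at all, inside one window or one segment. So $u$ extends harmonically from the upper half-plane to this disc, by reflection in the second case, and remains bounded by $C\langle\zeta\rangle$ in modulus. Therefore
$$|\Phi'(\zeta)|\le C\langle\zeta\rangle/d(\zeta). \tag{16}$$
By symmetry, $\partial u/\partial\tau=0$ on $\mathcal T$. Hence $\mathrm{Im}\,\Phi$ is constant on each window.

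*Step 2: correction of the phase.* By (1), there is a smooth function $\theta:\mathbf R\to[0,2\pi]$ that equals $\mathrm{Im}\,\Phi$ modulo $2\pi$ on every window and satisfies
$$|\theta'(t)|+|\theta''(t)|\le\exp(C\langle t\rangle^\gamma).$$
For $\tau>0$, put
$$\Psi(\zeta)=\frac1\pi\int_{\mathbf R}\Big(\frac1{t-\zeta}-\frac t{1+t^2}\Big)\theta(t)\,dt.$$
Then $\mathrm{Im}\,\Psi$ has boundary values $\theta$, and
$$|\Psi(\zeta)|\le C\langle\zeta\rangle^\gamma,\qquad|\Psi'(\zeta)|\le\exp(C\langle\zeta\rangle^\gamma). \tag{17}$$

To check (17), replace $\theta(t)$ by $\theta(t)-\theta(s)$. This changes the integral for $\Psi$ by $i\theta(s)$ and leaves the integral for $\Psi'$ unchanged.

- The region $|t-s|>1$ contributes $O(\log\langle\zeta\rangle)$ to $\Psi$ and $O(1)$ to $\Psi'$.
- On $|t-s|\le1$, let $L=\exp(C\langle\zeta\rangle^\gamma)$ bound the first two derivatives of $\theta$. The inequality $|\theta(t)-\theta(s)|\le\min\{2\pi,L|t-s|\}$ bounds the contribution to $\Psi$ by $C(1+\log L)$.
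- Taylor's formula bounds the contribution of the same region to $\Psi'$ by $CL$, because $\int_{-1}^1t(t-i\tau)^{-2}dt$ is bounded uniformly in $\tau>0$.

*Step 3: smoothing at the endpoints.* For $J=[t_1,t_2]$, put
$$p_J(\zeta)=\Big(\frac{\zeta-t_1}{\zeta-t_2}\Big)^{1/4},\qquad e_J=\int_J\frac{dt}{1+t^2},$$
and let
$$P=1+\sum_Je_J\big(p_J+p_J^{-1}\big).$$
The series converges locally uniformly in $\Omega$, and $P>0$ on $\mathcal T$. All its terms lie in the sector $|\arg z|\le\pi/4$, so $|P|$ is at least $2^{-1/2}$ times the sum of their moduli.

We have $|p_J'/p_J|\le1/(2d)$. If an endpoint of $J$ is at distance $d$ from $\zeta$, then $|p_J|+|p_J|^{-1}\ge(|J|/(2d))^{1/4}$. Together with the lower bound for $|J|$, this gives
$$|P'/P|\le C/d(\zeta),\qquad|P|^{-4}\le d(\zeta)\exp(C\langle\zeta\rangle^\gamma). \tag{18}$$

*Step 4: the process.* In the upper half-plane, define
$$F=P^{-4}\exp(\Psi-\Phi-\beta\zeta^\gamma).$$
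By (16)–(18) and the inequality $|\zeta|^{\gamma-1}\le1/d(\zeta)$,
$$|F'/F|\le(1+\beta)\exp(C\langle\zeta\rangle^\gamma)/d(\zeta).$$
The factor $1/d(\zeta)$ is cancelled by the second bound in (18). Hence, by (4), for every sufficiently large $\beta$,
$$|F(\zeta)|+|F'(\zeta)|\le C_\beta\exp\big(-u(\zeta)-|\zeta|^\gamma\big). \tag{19}$$

Thus $F$ extends continuously to $\mathbf R$, and both $F$ and $F'$ belong to the Hardy spaces $H^1$ and $H^2$ of the upper half-plane. By the choice of $\theta$, the function $F$ is real on $\mathcal T$.

We may assume that $F$ is not real on the whole of $(-\infty,0)$. Indeed, $F\ne0$ a.e. there, and increasing $\beta$ by 1 multiplies $F$ by a function that is non-real on $(-\infty,0)$ outside a discrete set.

The Fourier transform of $F|_{\mathbf R}$ vanishes for $\omega<0$. For $\omega>0$, the transforms of $F(\cdot+i\tau)$ and $F'(\cdot+i\tau)$ are obtained from it by multiplication by $e^{-\omega\tau}$ and $i\omega e^{-\omega\tau}$, respectively. By (15) and (19),
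$$(1+\omega)|\mathcal FF(i\omega)|\le C\exp\big(\omega\tau-2\min\{Q(\omega),\omega\tau\}\big)\qquad\text{for all }\tau>0.$$
Let $\tau$ tend to $Q(\omega)/\omega\in[0,\infty]$. The right side tends to $Ce^{-Q(\omega)}$. Therefore $x(t)=\mathrm{Im}\,F(-t)$ has all the required properties. $\square$

### Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Put $W(\omega)=(1+\omega^2)e^{-2Q(|\omega|)}$. Let $\mathcal H$ be the real Hilbert space of $Y\in L_2(W\,d\omega)$ with $Y(-\omega)=\overline{Y(\omega)}$.

Suppose that $Y\in\mathcal H$ is orthogonal to all $\mathcal F\psi_l$. Then $f=\mathcal F^{-1}(YW)$ is a real distribution that vanishes on $\mathcal T$. It satisfies the bound in Lemma 3 with $G=|Y|\sqrt W$. Hence $Y=0$ in $\mathcal H$. The functions $\mathcal F\psi_l$ therefore span a dense subspace, and
$$[g-\Pi_jg,\,g-\Pi_jg]\to0\qquad\text{for every real }g\in W_2^1.$$
For $p\in[2,\infty]$, the norm of $L_p$ does not exceed that of $W_2^1$. By Plancherel's theorem,
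$$\|(g-\Pi_jg)*x\|_p\le[g-\Pi_jg,\,g-\Pi_jg]^{1/2}\,\|x\|_Q. \tag{20}$$

The function $g=\kappa+\kappa_0$ is continuous at zero and belongs to $W_2^1$. Since $g-\Pi_jg=\kappa-\widehat\kappa_j$, statement (i) follows.

For (ii), note that for $Q(\omega)=c\omega^{-q}$, condition (2) is the same as (3), which does not involve $c$. Suppose that (3) holds for some $q$. Choose a non-increasing sequence of exponents $q_j$ satisfying (3) such that any exponent satisfying (3) is at least $q_j$ for large $j$. By (i), there is a kernel $\widehat\kappa_j$ whose error is at most $j^{-1}\|x\|_{\mathcal X(q_j,1/j)}$.

If $q_j\le q$ and $1/j\le c$, then $j^{-1}\omega^{-q_j}\le c\omega^{-q}+1$ for all $\omega>0$. So the error is at most $ej^{-1}\|x\|_{\mathcal X(q,c)}$. This sequence therefore works for all classes satisfying (3). By Theorem 1, whose proof below does not use (ii), these are exactly the predictable classes. $\square$

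*Proof of Theorem 1.* Assume (2). Lemma 3, applied to the time reversal of the difference of two processes, gives property (i) of Definition 2. Theorem 2(i) gives properties (ii) and (iii).

For property (iv), let $g_n$ be a smooth approximate identity centred at $-T$. Then $g_n*x\to x(\cdot+T)$ in $L_2$ for every $x\in L_2$. By (20), we can choose $j(n)$ such that
$$\|(g_n-\Pi_{j(n)}g_n)*x\|_2\le n^{-1}\|x\|_Q\qquad\text{for all }x\in\mathcal X_Q.$$
The kernels $\Pi_{j(n)}g_n$ give (iv).

Now suppose that (2) fails, and take $x$ from Lemma 4. It violates (i) and proves the last statement of the theorem.

Put $x_1=x+x'\in\mathcal X_Q$ and $\chi(t)=e^{-t}\mathbb I_{\{t>0\}}$. Then $x=\chi*x_1$, and all the $L_p$-norms of $\chi$, $1\le p\le\infty$, are at most 1. By uniqueness for the Laplace transform, there is $a>0$ such that $\kappa(t)=e^{at}\mathbb I_{\{t\le0\}}$ satisfies $(\kappa*x)(0)\ne0$. On the other hand, $(\widehat\kappa*x)(0)=0$ for every $\widehat\kappa\in\widehat{\mathcal K}(\mathcal T)$. By Hölder's inequality,
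$$0<|(\kappa*x)(0)|=\big|\big(\chi*(\kappa*x_1-\widehat\kappa*x_1)\big)(0)\big|\le\|\kappa*x_1-\widehat\kappa*x_1\|_p.$$
So (ii) and (iii) fail. Finally, choose $T>0$ with $x(T)\ne0$. The same argument gives $|x(T)|\le\|x_1(\cdot+T)-\widehat\kappa*x_1\|_2$, so (iv) fails. $\square$

### The density threshold and the examples

**Lemma 5.** *For $r\ge1$,*
$$C^{-1}re^{-\Lambda(r)/2}\le m(r)\le C^{n(r)}re^{-\Lambda(r)/2}.$$

*Proof.* Put $U(\ell,\vartheta)=M(e^{\ell+i\vartheta})$ for $0\le\vartheta\le\pi$. This function is harmonic, and $U(\ell,\pi)=0$. At $\vartheta=0$, we have $U_\vartheta=0$ if $e^\ell\in\mathcal T$, and $U=0$ otherwise. By reflection, $U$ is smooth up to the boundary unless $e^\ell$ is an endpoint of a window.

For the lower bound, we use Carleman's method; see [9]. Let $I(\ell)=\int_0^\pi U^2d\vartheta$. Since $M^2$ is subharmonic and symmetric, $I$ is convex. It is positive and tends to zero as $\ell\to-\infty$, so its one-sided derivatives are positive.

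Let $k(\ell)=1/2$ if $e^\ell\in\mathcal T$, and $k(\ell)=1$ otherwise. Wirtinger's inequality gives $\int_0^\pi U_\vartheta^2\,d\vartheta\ge k^2I$. Away from the endpoints, integration by parts and the Cauchy–Schwarz inequality give
$$I''=2\int_0^\pi(U_\ell^2+U_\vartheta^2)\,d\vartheta\ge\frac{(I')^2}{2I}+2k^2I\ge2kI'.$$
At the endpoints, $I'$ can only jump upwards. Hence, for $\ell=\log r$,
$$Cm(r)^2\ge I(\ell+1)\ge I'(\ell+)\ge I'(0+)\exp\Big(2\int_0^\ell k\Big)=I'(0+)\,r^2e^{-\Lambda(r)}.$$

For the upper bound, let $Y(\ell)=\int_0^\pi U\cos(\vartheta/2)\,d\vartheta$. By Lemma 1(ii), $Y(\ell)$ is comparable to $m(e^\ell)$. While $e^\ell$ stays in one window, two integrations by parts give $Y''=Y/4$. Expressing $Y$ through its values at $\log r_1$ and $1+\log r_1$, we obtain
$$m(r_2)\le C(r_2/r_1)^{1/2}m(r_1)$$
whenever $(r_1,r_2)$ lies in a window and $r_2\ge er_1>0$. For $r_1<r_2<er_1$, the same bound follows from Lemma 1(i). Outside the windows, use $m(r_2)\le(r_2/r_1)m(r_1)$. Multiplying these inequalities along $[1,r]$ completes the proof. $\square$

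*Proof of Theorem 3.* Statement (i) is Theorem 1 with $Q(\omega)=c\omega^{-q}$.

By Lemma 5, the integrand in (3) is at most $Cr^{-2}\exp((q+1)\Lambda(r)/2)$. This is integrable if $D(\mathcal T)<2/(q+1)$, which proves (ii).

Next, (3) holds whenever
$$m(r_j)\le r_j^{q/(q+1)}\qquad\text{for some sequence }r_j\to\infty. \tag{21}$$
Indeed, by Lemma 1(i), the integrals over $[r_j,2r_j]$ are then bounded away from zero. Under the assumptions of (iii), Lemma 5 gives $m(r_j)\le r_j^{1-D(\mathcal T)/2+o(1)}$ along a sequence. Since $1-D(\mathcal T)/2<q/(q+1)$, we get (21).

Statement (iv) follows from (ii) and from Example 1(i)–(ii), which we prove next. $\square$

*Proof for Example 1.* (i) Here $m(r)=\sqrt r$, and the integral in (2) equals $(2/N)\int_0^NQ(\omega)d\omega$.

(ii) The window ending at $R_n$ has logarithmic length $Dn!$. This gives the stated densities, so Theorem 3(ii) applies if $D<2/(q+1)$. For large $n$, we have $\Lambda(R_n)\ge Dn!+D(n-1)!$. By Lemma 5,
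$$m(R_n)\le C^{n+1}e^{-D(n-1)!/2}R_n^{1-D/2}\le R_n^{1-D/2}$$
for large $n$. Thus (21) holds if $D\ge2/(q+1)$.

(iii) Let $\mathcal T_0=\bigcup_{n\in\mathbf Z}(\lambda^n,\mu\lambda^n)\subset\mathcal T$. The set $E_0=\mathbf R\setminus\mathcal T_0$ is regular; let $M_0$ be its Martin function. By uniqueness, $M_0(\lambda\zeta)=\lambda^\rho M_0(\zeta)$ for some real $\rho$.

The restriction of $M$ to $E_0$ is continuous and has compact support. Subtract from $M$ the bounded solution of the Dirichlet problem in $\mathbf C\setminus E_0$ with these data. The difference is symmetric, unbounded, and zero on $E_0$. It is non-negative by the maximum principle, so it is a positive multiple of $M_0$. Hence $m(r)$ is comparable to $r^\rho$ for large $r$.

Lemmas 1 and 5 give $1/2<1-D(\mathcal T)/2\le\rho\le1$. If $\rho=1$, then $\int_{\lambda^n}^{\lambda^{n+1}}M_0(t)t^{-2}dt$ is positive and independent of $n$. This contradicts the convergence of the integral in (6) for $M_0$. So $\rho<1$, and (3) holds exactly when $q\ge q_*=\rho/(1-\rho)$. $\square$

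*Proof of Proposition 1.* Let $q\ge1$, and let $x\in\mathcal X(q,c)$ vanish on $-\mathcal T$. The Cauchy–Schwarz inequality on each interruption gives
$$\int_{-\infty}^0|x(t)|e^{\epsilon|t|/4}dt<\infty.$$
In the strip $0<\mathrm{Re}\,z<\epsilon/4$, the two-sided Laplace transform of $x$ is therefore the sum of a bounded analytic function and a function from $H^2$ of the right half-plane. It is thus of bounded type in the strip. Consequently, $\log|X(i\omega)|$ is locally integrable unless $x=0$. Since $\int_0^1\omega^{-q}d\omega=\infty$, we get $x=0$.

It remains to show that $m(r)\ge C^{-1}r^{3/4}$ for large $r$, since then the integral in (3) converges for $q<3$. The function
$$u_0(\zeta)=\mathrm{Re}\,(|\tau|-is)^{3/4}\ge\cos(3\pi/8)|\zeta|^{3/4}$$
is subharmonic. Its Riesz measure is a constant multiple of $|t|^{-1/4}dt$ on $\mathbf R$.

For each $k\ge1$, remove the mass of $[k-1,k]$ and spread it uniformly over the $k$th interruption. Let $\Delta_k$ be the resulting change in the logarithmic potential. With $C$ independent of $\epsilon$,
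$$|\Delta_k(\zeta)|\le\frac{Ck^{-1/4}}{|\zeta-k|}\ \text{ if }|\zeta-k|\ge3,\qquad\Delta_k(\zeta)\ge-Ck^{-1/4}(1+\epsilon k)\ \text{ otherwise}.$$
By Hölder's inequality with exponents 5 and $5/4$, the terms of the first kind have a uniformly bounded sum. Hence $\sum_k\Delta_k\ge-C-C\epsilon\langle\zeta\rangle^{3/4}$.

For small $\epsilon$ and a large constant $A$, the function $u_1=A+u_0+\sum_k\Delta_k$ is therefore harmonic in $\Omega$ and satisfies $u_1\ge C^{-1}|\zeta|^{3/4}$. For $r>1$, apply Lemma 2 in $S_r\cap\Omega$ to
$$\frac{M}{C_1m(r)}-Cr^{-3/4}u_1$$
with $C$ large. Evaluation at $\zeta=i$ gives the required bound. $\square$

## 6 Discussion and future research

Condition (2) describes how a deeper zero of the spectrum compensates for missing observations.

1. There is a stochastic counterpart. Consider a stationary process with spectral density $(1+\omega^2)^{-1}e^{-2Q(|\omega|)}$, and let $\mathcal T$ be admissible. Its values on $-\mathcal T$ have the same closed linear span as all its values if and only if (2) holds. Indeed, the covariances of the process with elements of its span are the functions with Fourier transforms $(1+\omega^2)^{-1/2}e^{-Q}G$, $G\in L_2$. Lemmas 3 and 4 decide whether a non-zero function of this form can vanish on $-\mathcal T$.

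2. Unlike the predictors of [6], those of Theorem 2 are not given by closed formulas, and we have not estimated the rate at which $\varepsilon_j\to0$. It would be useful to express the best error for a given noise level through $Q$ and $m$.

3. Proposition 1 shows that the criterion can fail for exponentially short interruptions. We do not know whether it remains valid if (1) is assumed only with some $\gamma\in[1/2,1)$.

4. The proofs use the fact that the whole future is unobserved. Recovery from windows on both sides of the present is not covered and remains to be studied.
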